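# Learning Gibbs states from a few copies, one coupling at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rouzé and Stilck França proved that a local Gibbs state obeying a transportation cost inequality can be learned, on all Lipschitz observables at once, from polylogarithmically many copies. We give a short, self-contained proof of their theorem, including both sample complexity rates and the polynomial-time postprocessing. The estimate is found by moving one coupling at a time on a grid until no permitted move is called for. The Golden–Thompson inequality bounds the number of moves, and a comparison of signs bounds the error. This replaces maximum entropy duality, quantum belief propagation and the convergence analysis of inexact gradient descent. The proof also removes the logarithm of the number of interactions from the sample complexity.

## 1 Introduction

Full tomography of a quantum state takes exponentially many copies [2]. Rouzé and Stilck França [1] showed that far fewer suffice if the state is thermal, satisfies a transportation cost inequality, and only has to be reproduced on Lipschitz observables. Their protocol estimates local expectation values by classical shadows [3] and then fits a Gibbs state to the estimates. Most of the proof concerns the fit. The Hessian of the log-partition function is computed by quantum belief propagation [4], its spectrum is bounded, and gradient descent is analysed with inexact gradients.

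Later works changed the hypotheses on the state [5] or weakened the metric [6]. Two are closer to the fitting step. Bluhm et al. [7] give a short argument for learning Gibbs states in trace distance, but it searches an exponentially large grid and yields only the $\epsilon^{-4}$ rate. Gao, Ji and Wei [8] analyse iterative scaling, again through spectral bounds on the Hessian. This leaves a question: *how little optimization does the theorem need?*

We show that a local search with a fixed step is enough. The reason is that the fitted state does not have to match the data. It only has to satisfy one inequality per coupling, in the direction of the true value of that coupling. Table 1 compares the two proofs.

| Task | Ref. [1] | This work |
|---|---|---|
| Estimating local terms | Shadow theorem, quoted | Sample mean, analysed in Lemma 3.1 |
| Progress in one step | Belief propagation, Hessian bound, Taylor expansion | Golden–Thompson |
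| Inexact expectation values | Relative-error analysis (Props. A.5–A.7) | A fixed threshold |
| Stopping condition | Expectation values match | No permitted move is called for |

*Table 1: Ingredients of the two proofs.*

We first recall the notions that enter the statement.

### 1.1 Lipschitz observables and transportation cost inequalities

Consider $n$ sites of dimension $d$. A Lipschitz seminorm on observables defines the Wasserstein distance

$$
W_1(\rho,\sigma)=\sup_{\|O\|_{\rm Lip}\le1}\operatorname{tr}[O(\rho-\sigma)].
$$

The main example is that of [9]. In the normalization of [1], $\|O\|_{\rm Lip}$ is $\sqrt n$ times the largest value of $\operatorname{tr}[O(\rho-\rho')]$ over states that agree after discarding one site. Our proof works for any seminorm, so it also covers the differential one of [10].

Write $D(\rho\|\sigma)=\operatorname{tr}[\rho(\log\rho-\log\sigma)]$. A state $\sigma$ satisfies a *transportation cost (TC) inequality* with constant $\alpha>0$ if

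$$
W_1(\rho,\sigma)\le\sqrt{\frac{D(\rho\|\sigma)}{2\alpha}}\qquad\text{for all states }\rho. \tag{1}
$$

### 1.2 Maximum-entropy methods

Let $E_1,\dots,E_m$ be known Hermitian operators of norm at most $1$, each acting on at most $l_0$ sites. Put $k=l_0\lceil\log_2d\rceil$, so that $k=l_0$ for qubits. For $\beta>0$ and $\mu$ in the cube $[-1,1]^m$, set

$$
H(\mu)=\sum_i\mu_iE_i,\quad \mathcal Z(\mu)=\operatorname{tr}e^{-\beta H(\mu)},\quad \sigma(\mu)=\frac{e^{-\beta H(\mu)}}{\mathcal Z(\mu)},\quad e_i(\mu)=\operatorname{tr}[E_i\sigma(\mu)].
$$

The unknown state is $\sigma(\lambda)$, with $\lambda$ in the cube. By definition,

$$
D(\sigma(\mu)\|\sigma(\lambda))=\beta\langle\lambda-\mu,e(\mu)\rangle+\log\mathcal Z(\lambda)-\log\mathcal Z(\mu).
$$

Adding the same formula with $\lambda$ and $\mu$ exchanged gives the identity used in [1, 11]:

$$
J(\mu):=D(\sigma(\mu)\|\sigma(\lambda))+D(\sigma(\lambda)\|\sigma(\mu))=\beta\langle\lambda-\mu,\,e(\mu)-e(\lambda)\rangle. \tag{2}
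$$

The idea of combining (1) and (2) is due to [1], and we keep it. The maximum entropy method makes $J(\mu)$ small by driving $e(\mu)$ close to an estimate of $e(\lambda)$. This is the step we replace.

### 1.3 Combining TC with a one-sided stopping condition

Let $a$ be an estimate of $e(\lambda)$ and let $\eta>0$ be a tolerance. We raise $\mu_i$ when $e_i(\mu)$ is too far above $a_i$, and lower it when $e_i(\mu)$ is too far below, but we never leave the cube. When this process stops,

$$
s\,(e_i(\mu)-a_i)\le4\eta\qquad\text{for all $i$ and all $s\in\{\pm1\}$ with }\mu_i\ne s. \tag{3}
$$

If $\mu_i=\pm1$, this controls the discrepancy on one side only. However, *a move towards $\lambda_i$ is always permitted*. Indeed, $\lambda_i>\mu_i$ implies $\mu_i\ne1$, and $\lambda_i<\mu_i$ implies $\mu_i\ne-1$. Taking $s$ to be the sign of $\lambda_i-\mu_i$ in (3) therefore gives

$$
(\lambda_i-\mu_i)(e_i(\mu)-a_i)\le4\eta\,|\lambda_i-\mu_i|\qquad\text{for all }i. \tag{4}
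$$

Up to the statistical error in $a$, this bounds (2) term by term. It leads to the main theorem of [1] in the following form.

**Theorem 1.1 (Learning Gibbs states).** *Let $\sigma(\lambda)$ satisfy (1). Let $L\ge0$ be such that $\nabla^2\log\mathcal Z\ge LI$ on the cube, where $L=0$ means that nothing is assumed. For $\epsilon>0$ and $\delta\in(0,1)$, put $\kappa=m/(\alpha\epsilon^2n)$. Then*

$$
N=\Big\lceil100\cdot4^k\beta^2\min\Big\{\kappa^2,\frac{\kappa}{2L}\Big\}\log\frac2\delta\Big\rceil \tag{5}
$$

*copies of $\sigma(\lambda)$ suffice to find $\mu\in[-1,1]^m$ such that, with probability at least $1-\delta$,*

$$
\big|\operatorname{tr}[O(\sigma(\lambda)-\sigma(\mu))]\big|\le\epsilon\sqrt n\,\|O\|_{\rm Lip}\qquad\text{for all observables }O. \tag{6}
$$

*Given a routine that evaluates $e(\cdot)$ on the cube to accuracy $1/(5\beta\kappa)$ in each entry, the postprocessing takes $\operatorname{poly}(n,m,2^k,\beta,\kappa,\log\delta^{-1})$ operations and calls to the routine.*

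The two entries of the minimum are the general $\epsilon^{-4}$ rate and the $\epsilon^{-2}$ rate under strong convexity. They are the rates proved in Theorem 1.1 of [1] and in its quantitative restatement, Theorem C.1, with $\log(m/\delta)$ improved to $\log(2/\delta)$. In particular, if $m=\mathcal O(n)$ and $\alpha=\Omega(1)$, the number of copies does not grow with the system. The Supplemental Material compares (5) with the formulas as printed in [1].

## 2 Conclusion

The learning theorem of [1] follows from the identity (2) and a stopping condition that a walk on a grid reaches in polynomial time. The walk also makes $\|\mu\|_\infty\le1$ automatic. The error estimate in [1] uses this bound, although the descent there is not projected onto the cube.

We have not revisited the separate results of [1] that verify TC or strong convexity for particular models. Nor does the walk reproduce the logarithmic iteration count of gradient descent for well-conditioned Hessians. The theorem needs neither.

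## 3 Methods

### 3.1 Summary of the procedure and contributions

**Input:** The operators $E_i$, given as matrices on their supports, and the parameters of Theorem 1.1. Set

$$
\eta=\frac1{5\beta}\max\Big\{\frac1\kappa,\sqrt{\frac{2L}\kappa}\Big\},\qquad M=\lceil\beta/\eta\rceil, \tag{7}
$$

so that $N=\lceil4^{k+1}\eta^{-2}\log(2/\delta)\rceil$. If $\eta>1$, set $a=\mu=0$ and stop.

**Require:** $N$ copies of $\sigma(\lambda)$, and a routine returning $\tilde e(\mu)$ with $\|\tilde e(\mu)-e(\mu)\|_\infty\le\eta$. If $d>2$, then for Step 1 we store each site in $\lceil\log_2d\rceil$ qubits and extend the local matrix of each $E_i$ by zero.

**Output:** A point $\mu$ of the grid $M^{-1}\mathbb Z^m\cap[-1,1]^m$.

**Step 1:** On each copy, measure every qubit $j$ in an independent, uniformly random basis $b_j\in\{X,Y,Z\}$. For a Pauli string $P$ of weight $|P|$, write $P\prec b$ if $P_j\in\{I,b_j\}$ for all $j$. Let $x_P\in\{\pm1\}$ be the product of the outcomes on the support of $P$. Expand $E_i=\sum_Pc_{i,P}P$ over the strings on the support of $E_i$, and record

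$$
\xi_i=\sum_{P\prec b}3^{|P|}c_{i,P}\,x_P .
$$

Let $a_i$ be the mean of $\xi_i$ over the $N$ copies, truncated to $[-1,1]$.

**Step 2:** Start from $\mu=0$. As long as there are an index $i$ and a sign $s$ with

$$
\mu_i\ne s\qquad\text{and}\qquad s\,(\tilde e_i(\mu)-a_i)>3\eta,
$$

pick one such pair and replace $\mu_i$ by $\mu_i+s/M$.

Step 1 is the shadow estimator of [3], whose second-moment calculation we repeat below. Sample means of shadows were analysed in [6, 12], and Euclidean estimates of local expectation values are used for Hamiltonian learning in [13]. Bounding a norm through its hyperbolic cosine is a known device [14].

Step 2 and its potential argument adapt matrix multiplicative weights, also called Hamiltonian updates [15, 16]. Single-weight updates are familiar from classical maximum entropy estimation [17], and Remark A.1 of [1] mentions such updates without analysing them. In their usual unconstrained form, counting moves gives only $\|\mu\|_1=\mathcal O(n/(\beta\eta))$ for fixed $d$. Then (2) yields a bound of order $n$ however small $\eta$ is. Our contribution is to confine the updates to the cube and to use (3), an approximate first-order optimality condition, in place of matching expectation values.

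We use two textbook matrix inequalities. One is $D(\rho\|\sigma)\ge0$. The other is the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}[e^Ae^B]$ for Hermitian $A,B$ [18]. Also, since $e^x\le1+x+x^2$ on $[-1,1]$, every random variable with $|V|\le1$ satisfies

$$
\mathbb E\,e^V\le\exp(\mathbb EV+\mathbb EV^2). \tag{8}
$$

### 3.2 Estimating the expectation values

**Lemma 3.1.** *If $\eta\le1$, then with probability at least $1-\delta$,*

$$
\|a-e(\lambda)\|_2\le\eta\sqrt m. \tag{9}
$$

*Proof.* The event $P\prec b$ has probability $3^{-|P|}$, and conditionally on it $x_P$ has mean $\operatorname{tr}[P\sigma(\lambda)]$. Hence $\mathbb E\xi_i=e_i(\lambda)$. Summing over strings on the support of $E_i$, we have $\sum_{P\prec b}3^{|P|}\le(1+3)^k$ and $\sum_Pc_{i,P}^2\le\|E_i\|^2\le1$. By Cauchy–Schwarz,

$$
\xi_i^2\le4^k\sum_{P\prec b}3^{|P|}c_{i,P}^2,\qquad\text{so}\qquad\mathbb E\xi_i^2\le4^k\quad\text{and}\quad|\xi_i|\le4^k .
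$$

Let $\Delta_i$ be the error of the $i$th sample mean before truncation, and put $t=\eta/(2\cdot4^k)$. Applying (8) to $\pm t\xi_i$ on each of the independent copies gives $\mathbb E\cosh(tN\Delta_i)\le e^{Nt^24^k}$.

The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Thus

$$
\mathbb E\cosh\frac{tN\|\Delta\|_2}{\sqrt m}\le\frac1m\sum_i\mathbb E\cosh(tN\Delta_i)\le e^{Nt^24^k}.
$$

By Markov's inequality, $\|\Delta\|_2>\eta\sqrt m$ has probability at most $2e^{Nt^24^k-tN\eta}=2e^{-N\eta^2/4^{k+1}}\le\delta$. Truncation cannot increase the error, since $|e_i(\lambda)|\le1$. ∎

### 3.3 Convergence guarantee

**Lemma 3.2.** *If $\eta\le1$, then for every $a\in[-1,1]^m$, Step 2 stops after at most $2mM/\eta$ moves, at a point of the cube satisfying (3).*

*Proof.* The condition $\mu_i\ne s$ keeps the walk on the grid. Put $\theta=\beta/M\le\eta$ and

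$$
F(\mu)=\log\mathcal Z(\mu)+\beta\langle\mu,a\rangle .
$$

Consider a move $\mu\to\mu'$ with index $i$ and sign $s$. It is made only if $s(e_i(\mu)-a_i)>2\eta$. Apply Golden–Thompson, and then apply (8) to the outcome of measuring $-s\theta E_i$ in $\sigma(\mu)$:

$$
\frac{\mathcal Z(\mu')}{\mathcal Z(\mu)}\le\operatorname{tr}\big[\sigma(\mu)e^{-s\theta E_i}\big]\le e^{-s\theta e_i(\mu)+\theta^2}.
$$

It follows that

$$
F(\mu')-F(\mu)\le-\theta s\,(e_i(\mu)-a_i)+\theta^2\le-\theta\eta .
$$

On the cube, $\|H(\mu)\|\le m$ and $|\langle\mu,a\rangle|\le m$, so $F(\mu)\ge F(0)-2\beta m$. There are therefore at most $2\beta m/(\theta\eta)=2mM/\eta$ moves. At the final point, $s(\tilde e_i(\mu)-a_i)\le3\eta$ whenever $\mu_i\ne s$, which implies (3). ∎

### 3.4 Recovery guarantee

*Proof of Theorem 1.1.* If $\eta\le1$, the lemmas show that (3) and (9) hold with probability at least $1-\delta$. If $\eta>1$, both hold for $a=\mu=0$, because $|e_i|\le1$.

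Sum (4) over $i$, and use (2), (9) and Cauchy–Schwarz:

$$
\begin{aligned}
J(\mu)&=\beta\langle\lambda-\mu,e(\mu)-a\rangle+\beta\langle\lambda-\mu,a-e(\lambda)\rangle\\
&\le4\beta\eta\|\lambda-\mu\|_1+\beta\eta\sqrt m\,\|\lambda-\mu\|_2\\
&\le5\beta\eta\sqrt m\,\|\lambda-\mu\|_2 .
\end{aligned} \tag{10}
$$

Both rates follow from this inequality. Since $\|\lambda-\mu\|_2\le2\sqrt m$, we always have $J(\mu)\le10\beta\eta m$. If $L>0$, then $\nabla\log\mathcal Z=-\beta e$ and the hypothesis on the Hessian give

$$
J(\mu)=\langle\lambda-\mu,\nabla\log\mathcal Z(\lambda)-\nabla\log\mathcal Z(\mu)\rangle\ge L\|\lambda-\mu\|_2^2,
$$

so (10) also yields $J(\mu)\le25\beta^2\eta^2m/L$.

Whichever entry attains the maximum in (7), the corresponding bound reads $J(\mu)\le2m/\kappa=2\alpha\epsilon^2n$. As $D(\sigma(\mu)\|\sigma(\lambda))\le J(\mu)$, inequality (1) gives $W_1(\sigma(\mu),\sigma(\lambda))\le\epsilon\sqrt n$, which is (6).

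For the running time, Step 1 adds at most $2^k$ terms per copy and per index $i$. Step 2 calls the routine at most $1+2mM/\eta$ times. Since $1/\eta\le5\beta\kappa$, the stated accuracy suffices and the total cost is polynomial. ∎

# Supplemental Material

This supplement matches (5) to the two formulas printed in [1]. It is not used in the proof.

## A Comparison with the original sample complexity bounds

In both formulas, the factor $4^{l_0}$ comes from the shadow bound for qubits, and Theorem C.1 of [1] is stated for qubits. Our factor $4^k$ agrees with it for $d=2$ and makes the dependence on $d$ explicit otherwise.

### A.1 Dependence on the number of interactions

Theorem 1.1 of [1] states the bound $\mathcal O(4^{l_0}\beta^2\operatorname{poly}(\epsilon^{-1},\log(m/\delta)))$ when $\alpha^{-1}=\mathcal O(\log n)$. The derivation preceding it assumes $m=\mathcal O(n)$. In that regime $\kappa=\mathcal O(\epsilon^{-2}\log(2m))$, so (5) implies the stated bound.

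For general $m$, both (5) and Theorem C.1 of [1] depend on $m/n$. Some such dependence is unavoidable. On $n\ge3$ qubits, take

$$
E_{j,r}=\tfrac13Z_j(I+X_r-X_{r'}),\qquad r\ne j,
$$

where $r'$ follows $r$ in a cyclic order of the sites other than $j$. These operators are $3$-local and linearly independent. With $\beta=3/(n-1)$ and $\lambda_{j,r}=s_j\in\{\pm1\}$, the Gibbs state is proportional to $\bigotimes_je^{-s_jZ_j}$. Product states satisfy (1) with $\alpha=1$ [9, Theorem 2].

Applied to the observables $\sum_j\pm Z_j$, the guarantee (6) reveals all but $3\epsilon n$ of the signs. Each copy shows each sign flipped independently with probability $1/(1+e^2)>1/9$. For uniformly random signs, any guess of $s_j$ from $N$ copies is thus wrong with probability at least $9^{-N}/2$. Hence $9^{-N}\le6\epsilon+2\delta$ for every $n$, whereas $\beta^2\operatorname{poly}(\epsilon^{-1},\log(m/\delta))$ tends to zero as $n$ grows.

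### A.2 Dependence on the temperature

In our notation, Theorem C.1 of [1] (fast learning of Gibbs states) is printed with the bound

$$
\mathcal O\big(4^k\min\{\beta\kappa^2,\ \beta^2\kappa/L\}\log(m/\delta)\big).
$$

The entry $\beta\kappa^2$ is a misprint for $\beta^2\kappa^2$. The proof there requires local accuracy of order $1/(\beta\kappa)$, and Theorem 1.1 there carries the factor $\beta^2$. The following example shows that the printed entry fails for large $\beta$.

Take one qubit, $E_1=X$, $E_2=Z$ and $\|\lambda\|_2=1$. Here $W_1$ is half the Euclidean distance between Bloch vectors. For $w\in\mathbb R^3$, put

$$
\varphi(w)=\log(2\cosh|w|),\qquad\omega_w=e^{w_1X+w_2Y+w_3Z-\varphi(w)}.
$$

Then $\sigma(\lambda)=\omega_v$ with $|v|=\beta$, and its Bloch vector is $r_0=\nabla\varphi(v)$. The Hessian of $\varphi$ has eigenvalues $\cosh^{-2}|w|$ and $\tanh|w|/|w|$, both at most $1/|w|$. For a state $\rho$ with Bloch vector $r$, let $u=\beta(r-r_0)/4$, so that $|u|\le\beta/2$. Since $D(\rho\|\omega_{v+u})\ge0$,

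$$
D(\rho\|\omega_v)\ge u\cdot r-\varphi(v+u)+\varphi(v)\ge u\cdot(r-r_0)-\frac{|u|^2}\beta=\frac{3\beta}4W_1(\rho,\omega_v)^2 .
$$

Thus (1) holds with $\alpha=3\beta/8$. For $\beta=\epsilon^{-4}$ and $\delta=1/4$, the printed bound stays bounded as $\epsilon\to0$.

On the other hand, two unit vectors $\lambda$ at distance $6\epsilon$ give states at $W_1$ distance $3\epsilon\tanh\beta>2\epsilon$, which a successful learner must distinguish. Half the trace norm of the difference of their $N$-fold tensor powers is at most $3\epsilon N$. This forces $N\ge1/(6\epsilon)$.
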